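# SPAN: Variance-Aware Private Mean Estimation for All ℓ_p Errors at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-aware private mean estimators divide the privacy budget unevenly among the coordinates, and the best division depends on the $\ell_p$ norm in which error is measured. We ask what it costs not to know $p$. For $d$-dimensional Gaussian data under zero-concentrated differential privacy, the worst-case cost is a factor $\Theta((\log d)^{1/4})$ in the error. Our algorithm, *Shtarkov Privacy Allocated Noise* (SPAN), releases one vector that is within this factor of optimal for every $p\in[1,\infty]$. No mechanism does better, even if its output is post-processed separately for each $p$. We also determine the cost for every vector of variances, up to absolute constants. When privacy dominates the error, it is the square root of a Shtarkov sum, the quantity that governs universal data compression. The upper bound extends beyond means: for any private estimation problem with values in $\mathbf R^d$, a factor $O(\sqrt{\log d})$ in the budget buys all $\ell_p$ guarantees together, and this is tight.

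## 1 Introduction

A private mean is usually published once and then used by people with different needs. Without privacy this causes no conflict, since the empirical mean of Gaussian data has the optimal rate in every $\ell_p$ norm. With privacy there is a budget to divide. Aumüller, Lebeda, Nelson, and Pagh [1] showed that the right division depends on the error measure. Their algorithm PLAN is a family with one member for each $p$. That member gives a coordinate with standard deviation $\sigma_i$ a share proportional to $\sigma_i^{2p/(p+2)}$. So the curator must choose $p$ before the release. Can a single release serve every $p$?

**Motivating example.** Take three groups of $1$, $m^2$, and $m^4$ coordinates, with standard deviations $m^4$, $m^3$, and $1$. For $p=\infty$ the first group needs a constant share of the budget, and for $p=1$ the last group does. However:

- members of PLAN with $p\le2$ give the first group a share of at most $1/m$, and
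- members with $p\ge2$ give the last group a share of at most $1/m$.

Every member thus adds $\Omega(\sqrt m)=\Omega(d^{1/8})$ times too much noise in some norm. Giving each group a third of the budget loses at most $\sqrt3$. In general, averaging the allocations over a grid of $O(\log d)$ values of $1/p$ loses $O(\sqrt{\log d})$. We show that the truth lies strictly between this bound and a constant.

Our contributions are as follows:

- We present SPAN, which needs neither $p$ nor the variances, and analyze its error without hidden logarithmic factors (Sections 3 and 4).
- We prove a matching lower bound for every vector of variances and every mechanism (Section 5).
- We compute the cost for several variance profiles, including the worst one (Section 6).
- We give a tight black-box result for arbitrary estimation problems and for norms with several parameters (Section 7).

*Scope.* The input is $n$ independent samples from $\mathcal N(\mu,\Sigma)$ on $\mathbf R^d$, with $n,d\ge2$ and arbitrary correlations. Let $\sigma_i=\Sigma_{ii}^{1/2}$. For a known $M$ we assume $|\mu_i|\le M$ and $1\le\sigma_i\le M$. Mechanisms satisfy $\rho$-zero-concentrated differential privacy ($\rho$-zCDP). As in [1] we need $n=\tilde\Omega(\sqrt{d/\rho})$. Precisely, for a large absolute constant $K_0$,
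$$n\ge K_0\max\{1,\sqrt{d/\rho}\}\,\ln(dnM).\tag{1}$$

Fix $\sigma$. Let $\mathrm{risk}_p(\mathcal M)$ be the worst expected $\ell_p$ error of $\mathcal M$ over these distributions. Define
$$\mathrm{opt}_p=\inf_{\mathcal M}\mathrm{risk}_p(\mathcal M),\qquad \mathrm{price}=\inf_{\mathcal M}\sup_{p\in[1,\infty]}\frac{\mathrm{risk}_p(\mathcal M)}{\mathrm{opt}_p}.$$
Both infima range over all $\rho$-zCDP mechanisms, which may know $\sigma$.

*Our results.* Throughout, $p\in[1,\infty]$ and $\theta\in[2/3,2]$ are tied by $1/\theta=1/2+1/p$. PLAN's allocations and their *Shtarkov sum* are
$$\pi_\theta(i)=\frac{\sigma_i^\theta}{\sum_j\sigma_j^\theta},\qquad S(\sigma)=\sum_{i=1}^d\max_\theta\pi_\theta(i).$$
Let $g_p=\mathbf E\|(\sigma_iG_i)_i\|_p$ for independent standard Gaussians $G_i$.

**Theorem 1.1** (simplified version). *Assume (1). The following hold with absolute constants.*

1. *For every $\sigma$ and $p$,*
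$$\mathrm{opt}_p=\Theta\Big(\frac{g_p}{\sqrt n}+\frac{\|\sigma\|_\theta}{n\sqrt\rho}\Big).$$
2. *SPAN has $\mathrm{risk}_p=O(\sqrt{S(\sigma)})\cdot\mathrm{opt}_p$ for all $p$. If the second term in part 1 is at least the first for every $p$, then $\mathrm{price}=\Theta(\sqrt{S(\sigma)})$.*
3. *Always $S(\sigma)\le1+\frac12\sqrt{\ln3\cdot\ln d}$. For every large $d$ there is an instance with $\rho=1$ and $\mathrm{price}=\Omega((\log d)^{1/4})$.*

Parts 2 and 3 are the main result. Part 1 shows that the rate in [1] is optimal for each $p$. We need it without logarithmic slack, because such slack would exceed the effect being measured. Theorem 5.4 gives the price in the remaining regimes, where sampling error matters.

## 2 Preliminaries

Products, quotients, and roots of vectors are coordinate-wise. The letters $C$ and $c$ denote positive absolute constants. Standard probabilistic tools are in Appendix A.

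### 2.1 Differential privacy

Datasets are neighbors if they differ in one vector. A mechanism is $\rho$-zCDP if the Rényi divergence $D_\alpha$ between its outputs on neighbors is at most $\alpha\rho$ for all $\alpha>1$. The KL divergence is then at most $\rho$. Budgets add under adaptive composition. Adding $\mathcal N(0,\Delta^2/(2\rho))$ to a query of sensitivity $\Delta$ is $\rho$-zCDP [5].

### 2.2 Distance measures and allocations

A norm is *monotone* if it is a nondecreasing function of the absolute values of the coordinates. An *allocation* is a probability vector $w$ with positive entries. Spending budget $\rho w_i$ on coordinate $i$ leads to noise of order $\sigma_i/(n\sqrt{\rho w_i})$, so we measure $w$ by $\|\sigma/\sqrt w\|_p$.

For $A\subseteq[d]$, Hölder's inequality and direct substitution give, respectively,
$$\pi_\theta(A)^{1/\theta}\|\sigma\|_\theta=\|\sigma_A\|_\theta\le\sqrt{w(A)}\,\|\sigma/\sqrt w\|_p,\qquad\|\sigma/\sqrt{\pi_\theta}\|_p=\|\sigma\|_\theta.\tag{2}$$
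Jensen's inequality, $\theta\le\min\{p,2\}$, and $\mathbf E\max_i|G_i|\le\sqrt{2\ln 2d}$ give
$$\sqrt{2/\pi}\,\|\sigma\|_p\le g_p\le\min\{\|\sigma\|_\theta,\ \sqrt{2\ln 2d}\,\|\sigma\|_p\}.\tag{3}$$
In particular, the condition in Theorem 1.1(2) holds whenever $n\rho\le1$.

A curator may care more about some norms than others. For *weights* $\gamma_p\in[0,1]$, not all zero, put
$$S_\gamma(\sigma)=\sum_i\sup_p\gamma_p^2\,\pi_\theta(i).$$
The choice $\gamma\equiv1$ gives $S(\sigma)$. The indicator of a single $p$ gives $1$.

### 2.3 Private quantile estimation

Let $F_i$ and $\hat F_i$ be the true and empirical distribution functions of coordinate $i$, and let $\xi_i=\sup_t|\hat F_i(t)-F_i(t)|$. Let $\Phi$ be the standard Gaussian distribution function.

We use noisy binary search, as in [1, 15]. For each $i$ and each level $q\in\{\Phi(-1),\Phi(1)\}$, bisect $[-2M,2M]$ for $T=\lceil\log_2 16M\rceil$ steps. Each step compares $q$ with $\hat F_i(\text{midpoint})+\mathcal N(0,2dT/(n^2\rho))$. Call the two final midpoints $a_i$ and $b_i$. There are $2dT$ queries of sensitivity $1/n$, so this procedure is $\rho/2$-zCDP.

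**Lemma 2.1.** *Under (1), there is an event $\mathcal E$ of probability at least $1-1/(nM)$ on which, for all $i$,*
$$(a_i-\mu_i)/\sigma_i\in[-\tfrac32,-\tfrac12],\qquad(b_i-\mu_i)/\sigma_i\in[\tfrac12,\tfrac32].$$

*Proof.* Let $\mathcal E$ be the event that every $\xi_i$ and every noise value has absolute value at most $0.01$. By Lemma A.2 it fails with probability at most $2de^{-cn}+4dTe^{-cn^2\rho/(dT)}$. Under (1) this is at most $1/(nM)$.

On $\mathcal E$ each search maintains $F_i(\text{left end})\le q+0.02$ and $F_i(\text{right end})\ge q-0.02$. In standard units, the left end is therefore at most $\Phi^{-1}(q)+1/4$ and the right end is at least $\Phi^{-1}(q)-1/4$. The final interval has length at most $1/4\le\sigma_i/4$. ∎

## 3 Algorithm

### 3.1 SPAN overview

SPAN gives each coordinate the largest share that any member of PLAN would give it, and then normalizes. This is Shtarkov's normalized maximum likelihood distribution [20], applied to budgets. The shares are spent on measuring the fraction of the data below $a_i$ and below $b_i$. These two fractions determine $\mu_i$.

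**Algorithm 1: SPAN**

*Input:* $x^{(1)},\dots,x^{(n)}\in\mathbf R^d$. *Parameters:* $M$, $\rho$, weights $\gamma$ (by default $\gamma\equiv1$).

1. Compute $a,b$ as in Section 2.3, and set $\hat\sigma_i\gets\max\{1,b_i-a_i\}$.
2. Set $w_i\gets\sup_p\gamma_p^2\hat\pi_\theta(i)/S_\gamma(\hat\sigma)$, where $\hat\pi_\theta$ is computed from $\hat\sigma$.
3. Sample $(Z,Z')\in\mathbf R^{2d}$ from the density $f_{(w/2,w/2)}$ defined below.
4. Set $q_i\gets\hat F_i(a_i)+\dfrac{8Z_i}{n\sqrt{\rho w_i}}$ and $q_i'\gets\hat F_i(b_i)+\dfrac{8Z'_i}{n\sqrt{\rho w_i}}$.
5. Clip $q_i$ to $[\Phi(-\frac32),\Phi(-\frac12)]$ and $q'_i$ to $[\Phi(\frac12),\Phi(\frac32)]$. Set $u_i\gets\Phi^{-1}(q_i)$ and $u'_i\gets\Phi^{-1}(q'_i)$.
6. Return $\tilde\mu_i=a_i-(b_i-a_i)\dfrac{u_i}{u'_i-u_i}$, clipped to $[-M,M]$.

### 3.2 SPAN building blocks

Gaussian noise in line 3 would suffice for bounded $p$, but it can lose $\sqrt{\log d}$ at $p=\infty$. Bounded noise cannot satisfy zCDP. We therefore start from a density on the cube and make its logarithm Lipschitz.

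For an allocation $w$ in any dimension, let $\|z\|_w^2=\sum_iz_i^2/w_i$. Let $h(y)=\frac32(1-|y|)_+^2$, which is a probability density on $[-1,1]$. Define
$$H_L(z)=\max_y\ e^{-L\|z-y\|_w}\prod_ih(y_i),\qquad f_w=H_5\Big/\!\int H_5 .$$
We assume exact sampling from $f_w$ and make no claim about its running time.

## 4 Analysis

### Analysis outline

*Privacy.* Line 1 is $\rho/2$-zCDP. Fix its output. Changing one input amounts to shifting each of $Z_i,Z_i'$ by at most $\sqrt{\rho w_i}/8=t\sqrt{w_i/2}$, where $t=\sqrt{2\rho}/8$. By Lemma 4.2 below, line 4 costs $25\rho/64\le\rho/2$. Hence SPAN is $\rho$-zCDP on all inputs.

*Utility.* We bound the noise, the sampling error, and the Shtarkov sum in turn.

### 4.1 Part 1: Bounding noise

Let $\delta(z)$ be the $\|\cdot\|_w$-distance from $z$ to the cube $\{y:\|y\|_\infty\le1\}$. Then $|z_i|\le1+\sqrt{w_i}\,\delta(z)$.

**Lemma 4.1.** *The density $f_w$ is well defined, and $Z\sim f_w$ satisfies $\mathbf Ee^{\delta(Z)}\le e^8$. In particular, $\mathbf E\|Z\|_\infty\le9$.*

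*Proof.* For $\tau>0$ let $h_\tau(z)=\max_yh(y)e^{-(z-y)^2/2\tau}$.

Suppose $|z|\le1$, and put $u=1-|z|$ and $s=|z-y|$. By Cauchy–Schwarz,
$$(1-|y|)_+^2\le(u+s)^2\le(u^2+2\tau)(1+s^2/2\tau).$$
Thus $h_\tau(z)\le h(z)+3\tau$.

Suppose $|z|=1+s>1$ and $|y|\le1$. Then $(z-y)^2\ge s^2+(1-|y|)^2$, so $h_\tau(z)\le(3\tau/e)\,e^{-s^2/2\tau}$. Integrating the two bounds,
$$\int h_\tau\le1+6\tau+3\tau^{3/2}\le e^{7\tau}.$$

For $x\ge0$, the integer $r=\max\{1,\lceil x/4\rceil\}$ satisfies $4x\ge x^2/2r+8(r-1)$. Applying this to $x=\|z-y\|_w$ gives
$$H_4(z)\le\sum_{r\ge1}e^{-8(r-1)}\prod_ih_{rw_i}(z_i),\qquad\text{so}\qquad\int H_4\le\sum_{r\ge1}e^{8-r}\le e^8.$$
Finally, $H_5e^{\delta}\le H_4$, and $\int H_5\ge1$ because $H_5(z)\ge\prod_ih(z_i)$. The last claim follows from Jensen's inequality. ∎

**Lemma 4.2.** *If $|v_i|\le t\sqrt{w_i}$ for all $i$, then $D_\alpha(f_w(\cdot-v)\,\|\,f_w)\le\alpha\kappa$ for all $\alpha>1$, where $\kappa=25t^2/2$.*

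*Proof.* Write $f=f_w=e^{-V}$ and $f^v=f(\cdot-v)$. The function $V$ is $5$-Lipschitz for $\|\cdot\|_w$, so $\sum_iw_i(\partial_iV)^2\le25$ almost everywhere. It is also even in each coordinate. Let $s=\langle v,\nabla V\rangle$. Averaging over sign flips of the coordinates gives
$$\mathbf E_fe^{\lambda s}=\mathbf E_f\prod_i\cosh(\lambda v_i\partial_iV)\le e^{\kappa\lambda^2}\qquad(\lambda\in\mathbf R).$$

Let $Y$ have density $Q\propto(f^v)^\alpha f^{1-\alpha}$. All divergences below are finite, since $\ln(f^v/f)$ is bounded. Let $Q_u$ be the law of $Y-uv$, and put
$$k(u)=\mathrm{KL}(Q_u\|f)=\mathrm{KL}(Q\|f)+\mathbf E[V(Y-uv)-V(Y)].$$
This function is Lipschitz, and dominated convergence gives $k'(u)=-\mathbf E_{Q_u}s$. By Lemma A.1, $|k'|\le2\sqrt{\kappa k}$. Hence $\sqrt{k(0)}\le x+\sqrt\kappa$, where $x^2=k(1)=\mathrm{KL}(Q\|f^v)$. By the definition of $Q$,
$$(\alpha-1)D_\alpha(f^v\|f)=(\alpha-1)k(0)-\alpha k(1)\le(\alpha-1)(x+\sqrt\kappa)^2-\alpha x^2.$$
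The maximum of the right side over $x$ is $\alpha(\alpha-1)\kappa$. ∎

### 4.2 Part 2: Bounding sampling error

**Lemma 4.3.** *For any correlations and any $p$, $\mathbf E\|\sigma\xi\|_p\le4g_p/\sqrt n$.*

*Proof.* For $t\ge0$, Lemma A.2 gives
$$\Pr[\sqrt n\,\xi_i>1+t]\le2e^{-2(1+t)^2}\le\sqrt{2/\pi}\,e^{-(1+t)^2/2}\le\Pr[|G_i|>t].$$
By Lemma A.3, $\sqrt n\,\mathbf E\|\sigma\xi\|_p\le\frac e{e-1}(\|\sigma\|_p+g_p)$. Now use (3). ∎

### 4.3 Part 3: Bounding the Shtarkov sum

The allocation $\pi_\theta$ can only change by losing entropy, and it has at most $\ln d$ to lose.

**Lemma 4.4.** *For $0<a<b$,*
$$\sum_i\max_{\theta\in[a,b]}\pi_\theta(i)\le1+\tfrac12\sqrt{\ln(b/a)\,\ln d}.$$

*Proof.* Let $m_\theta$ and $v_\theta$ be the mean and variance of $\ln\sigma_i$ for $i\sim\pi_\theta$. We have $\partial_\theta\pi_\theta(i)=\pi_\theta(i)(\ln\sigma_i-m_\theta)$, so $\sum_i|\partial_\theta\pi_\theta(i)|\le\sqrt{v_\theta}$. Any smooth $\phi$ on $[a,b]$ satisfies $2\max\phi\le\phi(a)+\phi(b)+\int_a^b|\phi'|$. The sum is therefore at most $1+\frac12\int_a^b\sqrt{v_\theta}\,d\theta$.

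The Shannon entropy of $\pi_\theta$ is $\ln\sum_j\sigma_j^\theta-\theta m_\theta$. It lies in $[0,\ln d]$ and has derivative $-\theta v_\theta$. By Cauchy–Schwarz,
$$\Big(\int_a^b\sqrt{v_\theta}\,d\theta\Big)^2\le\int_a^b\frac{d\theta}\theta\int_a^b\theta v_\theta\,d\theta\le\ln(b/a)\ln d.\qquad∎$$

### 4.4 The upper bound

**Theorem 4.5.** *SPAN is $\rho$-zCDP. Under (1), for every $p$ with $\gamma_p>0$,*
$$\mathbf E\|\tilde\mu-\mu\|_p\le C\Big(\frac{g_p}{\sqrt n}+\frac{\sqrt{S_\gamma(\sigma)}}{\gamma_p}\cdot\frac{\|\sigma\|_\theta}{n\sqrt\rho}\Big).$$

*Proof.* Privacy was shown in the outline. Work on $\mathcal E$, where $\sigma_i\le b_i-a_i=\hat\sigma_i\le3\sigma_i$. If $(q_i,q_i')$ were $(F_i(a_i),F_i(b_i))$, lines 5–6 would return exactly $\mu_i$. Because of the clipping in line 5, the map $(q_i,q'_i)\mapsto u_i/(u_i'-u_i)$ is Lipschitz with an absolute constant. Therefore
$$|\tilde\mu_i-\mu_i|\le C\sigma_i\Big(\xi_i+\frac{\|(Z,Z')\|_\infty}{n\sqrt{\rho w_i}}\Big).\tag{4}$$

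Since $\theta\le2$, the allocations $\hat\pi_\theta$ and $\pi_\theta$ agree within a factor $9$. So $w\ge\gamma_p^2\pi_\theta/(81S_\gamma(\sigma))$, and (2) gives
$$\|\sigma/\sqrt w\|_p\le9\sqrt{S_\gamma(\sigma)}\,\|\sigma\|_\theta/\gamma_p.$$
Take $\ell_p$ norms in (4). Apply Lemma 4.3 to the first term. Apply Lemma 4.1 to the second, conditionally on the data and line 1.

Outside $\mathcal E$ the error is at most $2M\|\sigma\|_p$. This adds at most $2\|\sigma\|_p/n\le Cg_p/\sqrt n$ to the expectation. ∎

## 5 Lower bound

A mechanism need not add independent noise, or even output a vector. We first show that it nevertheless commits to one allocation, which limits its accuracy in all norms.

### 5.1 Part 1: Every mechanism has an allocation

Let $\nu_1,\dots,\nu_d$ be independent with density $(1-|t|)_+$. Draw the data from $\mathcal N(\mu,\mathrm{diag}(\sigma^2))$ with $\mu=\sigma\nu$.

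**Lemma 5.1.** *Let $n^2\rho\ge d$, and let $Y$ be the output of a $\rho$-zCDP mechanism. There is an allocation $w$ such that, for every monotone norm and every estimate $\hat\mu$ computed from $Y$,*
$$\Pr\Big[\|\hat\mu-\mu\|\ge\frac{\|\sigma/\sqrt w\|}{140\,n\sqrt\rho}\Big]\ge\frac34 .$$

*Proof.* Put $G^{(j)}=(x^{(j)}-\mu)/\sigma$, $W=\sum_jG^{(j)}$, and $J_i=\mathbf E\big[\mathbf E[W_i\mid Y,\nu]^2\big]$.

Condition on $\nu$. By privacy and convexity of KL divergence, the laws of $Y$ given any two values of $G^{(j)}$ have divergence at most $\rho$. By convexity again, the mutual information of $G^{(j)}$ and $Y$ is at most $\rho$. Lemma A.1 shows that any law $Q$ satisfies $\|\mathrm{mean}(Q)\|_2^2\le2\,\mathrm{KL}(Q\|\mathcal N(0,I))$. Applied to the conditional law of $G^{(j)}$, this gives $\mathbf E\|\mathbf E[G^{(j)}\mid Y,\nu]\|_2^2\le2\rho$. By the triangle inequality over $j$,
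$$\sum_iJ_i\le2n^2\rho.$$
Define $w_i\propto(2+\sqrt{J_i})^2$. Since $\|2+\sqrt J\|_2\le2\sqrt d+n\sqrt{2\rho}$, we have
$$2+\sqrt{J_i}\le3.5\,n\sqrt{\rho w_i}.\tag{5}$$

Now fix an estimate, and let $e=(\hat\mu-\mu)/\sigma$. For $r>0$ put $\psi(\nu)=\mathbf E[\tanh(e_i/r)\mid\nu]$. Differentiating both the Gaussian density and the integrand gives
$$\partial_i\psi=\mathbf E[W_i\tanh(e_i/r)\mid\nu]-\tfrac1r\,\mathbf E[\operatorname{sech}^2(e_i/r)\mid\nu].$$
Average over $\nu$. Integration by parts against the prior gives $|\mathbf E\,\partial_i\psi|\le2$. The first term on the right averages to at most $\sqrt{J_i}$, because $e_i$ is a function of $(Y,\nu)$ and independent randomness. Since $\operatorname{sech}^2\ge0.4$ on $[-1,1]$,
$$\Pr[|e_i|\le r]\le2.5\,r\,(2+\sqrt{J_i}).$$
For $r_i=1/(20(2+\sqrt{J_i}))$ this bound equals $1/8$.

Choose $y\ge0$ of dual norm $1$ with $\langle y,\sigma r\rangle=\|\sigma r\|$. By monotonicity,
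$$\|\hat\mu-\mu\|\ge\|\sigma r\|-\sum_iy_i\sigma_ir_i\mathbf 1\{|e_i|\le r_i\}.$$
The sum has mean at most $\|\sigma r\|/8$. By Markov's inequality it is at most $\|\sigma r\|/2$ with probability at least $3/4$. Conclude with (5). ∎

### 5.2 Part 2: No allocation beats the Shtarkov sum

SPAN covers every $\pi_\theta$ on every coordinate, which may seem more than is needed. The next lemma shows that this wastes only a constant.

**Lemma 5.2.** *There are intervals $I_1,\dots,I_K$ covering $[2/3,2]$ and sets $A_1,\dots,A_K\subseteq[d]$ such that:*

1. *$\sum_i\max_{\theta\in I_j}\pi_\theta(i)\le7$ for each $j$;*
2. *$\pi_\theta(A_j)\ge1/2$ for all $\theta\in I_j$;*
3. *each coordinate lies in at most two of the sets.*

*Proof.* Start at $\theta_0=2/3$. Let $\theta_j$ be the first point after $\theta_{j-1}$ at which the total variation distance from $\pi_{\theta_{j-1}}$ reaches $3/4$, or $2$ if there is no such point. By uniform continuity this ends at some $\theta_K=2$. Put $I_j=[\theta_{j-1},\theta_j]$.

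On $I_j$, the allocation $\pi_\theta$ is a normalized weighted geometric mean of the two endpoint allocations. Such a mean lies between their coordinate-wise minimum and maximum. The minimum has total mass at least $1/4$, and the maximum has total mass at most $7/4$. This gives claim 1.

For $1\le j<K$ let $U_j=\{i:\pi_{\theta_j}(i)>\pi_{\theta_{j-1}}(i)\}$. Then $\pi_{\theta_j}(U_j)\ge3/4$ and $\pi_{\theta_{j-1}}(U_j)\le1/4$. Each $U_j$ has the form $\{i:\sigma_i>t_j\}$, so these inequalities force $U_1\supseteq U_2\supseteq\cdots$. Also, $\pi_\theta(U_j)$ is nondecreasing in $\theta$, since its derivative is the covariance of two nondecreasing functions of $\sigma_i$.

Set $U_0=[d]$, $U_K=U_{K+1}=\emptyset$, and $A_j=U_{j-1}\setminus U_{j+1}$. For $\theta\in I_j$ we have $\pi_\theta(U_{j-1})\ge3/4$ and $\pi_\theta(U_{j+1})\le1/4$, which gives claim 2. Claim 3 follows from the nesting. ∎

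**Theorem 5.3.** *Let $n^2\rho\ge d$. Let the estimators $\mathcal M_p$ be post-processings of one $\rho$-zCDP mechanism. For all $\sigma$ and $\gamma$,*
$$\sup_p\ \gamma_p\,\frac{\mathrm{risk}_p(\mathcal M_p)}{\|\sigma\|_\theta}\ge c\,\frac{\sqrt{S_\gamma(\sigma)}}{n\sqrt\rho}.$$

*Proof.* Take $w$ from Lemma 5.1, and let $R=\sup_p\gamma_p\|\sigma/\sqrt w\|_p/\|\sigma\|_\theta$. The left side is at least $3R/(560\,n\sqrt\rho)$.

Let $\Gamma_j$ be the supremum of $\gamma_p^2$ over $\theta\in I_j$. Apply (2) to $A_j$ and use $1/\theta\le3/2$. This gives $\Gamma_j\le8R^2w(A_j)$. Hence
$$S_\gamma(\sigma)\le7\sum_j\Gamma_j\le56R^2\sum_jw(A_j)\le112R^2.\qquad∎$$

### 5.3 Proof of Theorem 1.1

Apply Theorems 4.5 and 5.3 with $\gamma$ the indicator of one $p$. This proves part 1, except for the non-private bound $\mathrm{opt}_p\ge cg_p/\sqrt n$.

For that bound, take diagonal $\Sigma$ and $\mu=\sigma\nu$ with $\nu\sim\mathcal N(0,I/n)$. The posterior of $\nu$ is Gaussian with covariance $I/(2n)$. By symmetry and convexity, every estimator has average error at least $g_p/\sqrt{2n}$.

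Clip the estimator to $\prod_i[-\sigma_i,\sigma_i]$. This does not increase its error when $\|\nu\|_\infty\le1$, and such means are admissible. The remaining values of $\nu$ contribute at most
$$2\|\sigma\|_p\sum_i\mathbf E\big[|\nu_i|\mathbf 1\{|\nu_i|>1\}\big]\le2de^{-n/2}g_p/\sqrt n.$$
So (1) gives $\mathrm{opt}_p\ge g_p/(2\sqrt n)$.

Part 2 follows from part 1 and the same two theorems with $\gamma\equiv1$. The first claim of part 3 is Lemma 4.4. The second is proved in Section 6.1. ∎

Other weights give the price in every regime.

**Theorem 5.4.** *Assume (1). Let $P_p=\|\sigma\|_\theta/(n\sqrt\rho)$ and $\gamma_p=P_p/(P_p+g_p/\sqrt n)$. Then*
$$\mathrm{price}=\Theta\big(1+\sqrt{S_\gamma(\sigma)}\big).$$

*Proof.* By Theorem 1.1(1), $\mathrm{opt}_p=\Theta(P_p/\gamma_p)$. Apply Theorems 4.5 and 5.3, and note that the price is at least $1$. ∎

## 6 Examples of variance profiles

If $\sigma$ takes $k$ distinct values, then $S(\sigma)\le k$. A large price therefore needs many scales.

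### 6.1 Binomial profiles

Let $m=\lfloor\frac1{10}\log_2d\rfloor$. Label the coordinates by strings in $\{0,1\}^m$, using each label $R$ or $R+1$ times, where $R=\lfloor d/2^m\rfloor\ge d^{0.9}/2$. A coordinate whose label has $j$ ones gets $\sigma_i=2^j$. This is a discrete log-normal profile.

**Lemma 6.1.** *For this profile, $S(\sigma)=\Omega(\sqrt{\log d})$ and $\pi_\theta(i)\le2d^{-0.9}$.*

*Proof.* The second claim holds because each value of $\sigma_i$ occurs at least $R$ times.

Under $\pi_\theta$, the law of $j$ is within a factor $2$ of $\mathrm{Bin}(m,q)$, where $q=2^\theta/(1+2^\theta)$. As $\theta$ varies, $q$ covers $[0.62,0.8]$. For each of the $\Omega(m)$ integers $j\in[0.62m,0.8m]$, choose $q=j/m$. By Stirling's formula, $j$ then has probability $\Omega(m^{-1/2})$. Summing over $j$ gives $S(\sigma)=\Omega(\sqrt m)$. ∎

Take $\rho=1$, $M=d$, and $n=\lceil d^{2/3}\rceil$, so that (1) holds for large $d$. By (2), $\|\sigma\|_\theta\ge d^{0.45}\|\sigma\|_p/\sqrt2$. By (3), the privacy term then exceeds the sampling term for every $p$. Theorem 1.1(2) gives $\mathrm{price}=\Theta((\log d)^{1/4})$.

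### 6.2 Zipf profiles

The experiments in [1] use $\sigma_i=d/i$.

**Lemma 6.2.** *For this profile, $S(\sigma)=\Theta(\log\log d)$.*

*Proof.* We have $1/\pi_\theta(i)=\sum_j(i/j)^\theta$, which is always at least $i$. For $\theta\ge1$ the terms with $j\le i$ sum to at least $i\ln i$. For $\theta\le1$ the terms with $j\ge i$ sum to at least $i\ln(d/i)$. Summing the resulting bounds over $i$ gives $O(\log\log d)$.

Conversely, for $i\ge3$ the choice $\theta=1+1/\ln i$ gives $\pi_\theta(i)\ge1/(e\,i(1+\ln i))$. These terms sum to $\Omega(\log\log d)$. ∎

So the price is $\Theta(\sqrt{\log\log d})$ when $n\rho\le1$.

### 6.3 Integer exponents

The analysis in [1] takes $p$ to be an integer. If only integer $p$ count, the worst-case price drops to $\Theta((\log d)^{1/6})$. This follows from Theorems 4.5 and 5.3 and the next lemma, taking $n\rho\le1$ for the lower bound.

**Lemma 6.3.** *Let $\gamma$ be the indicator of the integers. Then $S_\gamma(\sigma)=O((\log d)^{1/3})$, and this is tight for infinitely many $d$.*

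*Proof.* Fix a positive integer $s$. Each $p<s$ contributes at most $1$. Applying Lemma 4.4 to the range $p\ge s$ gives $S_\gamma\le s+\sqrt{\ln d/(2s)}$. Take $s=\lceil(\ln d)^{1/3}\rceil$.

For tightness, start from one entry $2^s$ and $4^s$ entries $1$. Let $\sigma$ be the $m$-fold tensor power of this vector, with $m=Cs^2$. Then $\log d=O(s^3)$. Under $\pi_\theta$ the number of large factors is $\mathrm{Bin}(m,q_p)$, where $q_p=1/(1+2^{4s/(p+2)})$. For integers $p\in[s,2s]$, the values $q_p$ are $\Omega(1/s)$ apart. For large $C$, Hoeffding's inequality gives disjoint sets of coordinates, one for each such $p$, each of mass at least $1/2$ under its own allocation. Thus $S_\gamma\ge s/2$. ∎

## 7 Generic bounds in the absence of distributional assumptions

We now allow any estimation problem, meaning a class of inputs, each with a target in $\mathbf R^d$. We also allow norms with $k$ parameters. View $\mathbf R^d$ as the space of $d_1\times\dots\times d_k$ arrays. For $\mathbf p\in[1,\infty]^k$, the mixed norm $\|x\|_{\mathbf p}$ takes the $\ell_{p_1}$ norm over the first index, then the $\ell_{p_2}$ norm over the second, and so on. The case $k=1$ is the $\ell_p$ family. The largest $\ell_1$ error among several tables is an example with $k=2$.

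**Theorem 7.1.** *Suppose that for each $\mathbf p$ some $\rho$-zCDP mechanism has $\|\cdot\|_{\mathbf p}$ error at most a known value $r_{\mathbf p}$, with probability at least $1-\beta$, on every input in the class. Assume $\inf_{\mathbf p}r_{\mathbf p}>0$, and let $N=\lceil2\sqrt{k\ln d}\rceil^k$.*

1. *There is one $N\rho$-zCDP mechanism whose error, with probability at least $1-N\beta$, is at most $3r_{\mathbf p}$ for all $\mathbf p$.*
2. *For fixed $k$ and infinitely many $d$, there is such a problem with $\rho=1$ and $\beta\le4/d$ that has the following property. Any one mechanism attaining error $O(r_{\mathbf p})$ with probability $1/2$ for each $\mathbf p$ needs budget $\Omega(N)$.*

The upper bound rests on a geometric fact.

**Lemma 7.2.** *There is a set $\mathcal P$ of at most $N$ exponents, depending on $r$, such that $\|x\|_{\mathbf p}\le r_{\mathbf p}$ for all $\mathbf p\in\mathcal P$ implies $\|x\|_{\mathbf p}\le\frac32r_{\mathbf p}$ for all $\mathbf p$.*

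*Proof.* Use the variable $t=1/\mathbf p\in[0,1]^k$, and write $f(t)=\ln r_{\mathbf p}$ and $L=\ln d$. For each slope $s\in[0,L]^k$ let $b(s)=\inf_t\,(f(t)-\langle s,t\rangle)$. Choose $t(s)$ attaining this infimum within $1/20$.

Divide $[0,2]^k$ into $N$ equal cubes. For each cube containing a point $s/L+t(s)$, choose one such $s$ and put the exponent $1/t(s)$ in $\mathcal P$.

Given any $s$, let $s'$ be the slope chosen for its cube. Write $t=t(s)$ and $t'=t(s')$. Then
$$\langle s'-s,t'-t\rangle\le\tfrac L4\,\|(s'-s)/L+t'-t\|_2^2\le\tfrac14 .$$
Using the near-optimality of $t'$ and then of $t$,
$$f(t')-\langle s,t'\rangle\le f(t)-\langle s,t\rangle+\langle s'-s,t'-t\rangle+\tfrac1{20}\le b(s)+0.35.\tag{6}$$

Let $x\ne0$ satisfy the constraints in $\mathcal P$, and put $\phi(t)=\ln\|x\|_{1/t}$. By Hölder's inequality on each index, $\phi$ is convex. It is also nondecreasing and $L$-Lipschitz in each variable. So at every $t_0$ it has a subgradient $s\in[0,L]^k$, obtained as a limit at boundary points. With $t'$ as above, (6) gives
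$$\phi(t_0)\le\phi(t')+\langle s,t_0-t'\rangle\le b(s)+0.35+\langle s,t_0\rangle\le f(t_0)+\ln\tfrac32.\qquad∎$$

*Proof of Theorem 7.1.* For part 1, run the mechanisms for $\mathbf p\in\mathcal P$. Return a point within distance $r_{\mathbf p}$ of each output in the corresponding norm, or $0$ if there is none. With probability at least $1-N\beta$ the target is such a point. In that case, apply Lemma 7.2 to half the difference between the returned point and the target.

For part 2, constants may depend on $k$. Let $\sigma^0$ be the profile of Section 6.1 in dimension $d_0$. Let $\sigma$ be its $k$-fold tensor power, so $d=d_0^k$. The problem is Gaussian mean estimation with this known $\sigma$, with $M=d$ and $n=\lceil d^{2/3}\rceil$.

For a given $\mathbf p$, run SPAN with line 2 replaced by $w=\pi_{\theta_1}\otimes\dots\otimes\pi_{\theta_k}$, computed from $\sigma^0$. Then $w_i=O(d^{-0.9})$. By Lemmas 2.1, 4.1, and A.2, with probability at least $1-4/d$ we have $\mathcal E$, $\delta(Z,Z')\le8+\ln d$, and $\max_i\xi_i\le\sqrt{\ln d/n}$. On this event (4) becomes $|\tilde\mu_i-\mu_i|=O(\sigma_i/(n\sqrt{w_i}))$. So we may take $r_{\mathbf p}$ to be a constant times $\prod_l\|\sigma^0\|_{\theta_l}/n$.

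Suppose one mechanism with budget $\rho'\ge1$ attains $O(r_{\mathbf p})$ for each $\mathbf p$. Lemma 5.1 gives one allocation $w$ with
$$\|\sigma/\sqrt w\|_{\mathbf p}=O(\sqrt{\rho'})\prod_l\|\sigma^0\|_{\theta_l}\qquad\text{for all }\mathbf p.$$
Apply Lemma 5.2 to $\sigma^0$. It gives $K\ge S(\sigma^0)/7=\Omega(\sqrt{\log d})$ sets. For each box $B=A_{j_1}\times\dots\times A_{j_k}$ choose $\theta_l\in I_{j_l}$. Hölder's inequality on each index yields
$$8^{-k/2}\prod_l\|\sigma^0\|_{\theta_l}\le\sqrt{w(B)}\,\|\sigma/\sqrt w\|_{\mathbf p}.$$
Thus $w(B)=\Omega(1/\rho')$. Each coordinate lies in at most $2^k$ of the $K^k$ boxes, so $\rho'=\Omega(K^k)=\Omega(N)$. ∎

Part 1 uses only composition, so it also holds for pure differential privacy with $\varepsilon$ in place of $\rho$.

## 8 Related work

*Variance-aware mean estimation.* The allocations $\pi_\theta$, their optimality among coordinate scalings of Gaussian noise, and the rate $\|\sigma\|_\theta/(n\sqrt\rho)$ up to logarithmic factors are due to Aumüller et al. [1]. They conjectured that their trade-off is optimal. Dagan et al. [7] proved this up to logarithmic factors for $p=2$ under approximate privacy, and raised the case of other $p$. Gaucher et al. [10] prove lower bounds on the cost of an unknown covariance. Nikolov and Tang [17] optimize Gaussian noise for a given $p$ and compare it with unbiased mechanisms. In all of these works the norm is fixed in advance.

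*One release for many losses.* Ghosh et al. [12] found a mechanism for a single count that is optimal for a broad class of losses. Brenner and Nissim [4] showed that such exact universality fails for more general queries. Pujol et al. [18] study budget sharing among analysts with different workloads. Outside privacy, Golovin et al. [14] approximate all $\ell_p$ norms by a fixed sample of exponents, of size $O(\log d)$ for real $p$ and $O(\sqrt{\log d})$ for integer $p$. They also give a lower bound with cube-root-logarithmic growth for facility location. Lemma 7.2 handles all real $p$ with $O(\sqrt{\log d})$ exponents by letting the sample depend on the radii. We know of no earlier tight bound on the privacy cost of an unknown $p$.

*Techniques.* The allocation rule comes from universal coding [20], and the exponent $k/2$ in Theorem 7.1 parallels Rissanen's formula for $k$-parameter models [19]. Lemma 5.1 combines familiar ideas: the score argument for privacy lower bounds [6], the integration by parts behind the van Trees inequality [13], and the bound on Fisher information by mutual information [3]. Lemma 7.2 adapts Dudley's argument for approximating convex bodies [9].

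The question of avoiding the union bound in $\ell_\infty$ error goes back to Steinke and Ullman [21]. For equal sensitivities and approximate privacy, it was resolved by Dagan and Kur [8], using bounded noise, and by Ghazi et al. [11]. Section 4.1 supplies the version we need, for unequal budgets and zCDP.

## 9 Conclusion and future work

Not knowing $p$ costs a factor $\Theta((\log d)^{1/4})$ in the worst-case error of variance-aware mean estimation. For each variance profile the cost is determined by a Shtarkov sum, and normalized maximum likelihood is the best way to divide the budget, up to a constant.

*Advice for practitioners.* The allocation can be used without the rest of SPAN. For $d$ queries with sensitivities $\sigma_i$, set $w_i=\max_\theta\pi_\theta(i)/S(\sigma)$ and add Gaussian noise of variance $\sigma_i^2/(2\rho w_i)$. Each maximum is easy to compute, since $\ln\pi_\theta(i)$ is concave in $\theta$. On every coordinate, the standard deviation is at most $\sqrt{S(\sigma)}$ times that of every allocation in the PLAN family. By Lemma 4.4, this factor is below $1.64$ at the dimension of the Kosarak data in [1], and below $2$ for all $d\le10^{14}$.

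*Future work.*

- Our lower bounds are proved for zCDP. The exact price under approximate privacy remains open.
- It would be useful to have a fast exact sampler for $f_w$, or a simpler noise with the same guarantees.

## A Useful statements from probability theory

**Lemma A.1.** *If $\mathbf E_Pe^{\lambda s}\le e^{\kappa\lambda^2}$ for all real $\lambda$, then $|\mathbf E_Qs|\le2\sqrt{\kappa\,\mathrm{KL}(Q\|P)}$.*

*Proof.* The Donsker–Varadhan inequality gives $\lambda\mathbf E_Qs\le\mathrm{KL}(Q\|P)+\kappa\lambda^2$. Optimize over $\lambda$. ∎

**Lemma A.2** (Dvoretzky–Kiefer–Wolfowitz inequality [16]). *For $n$ independent real samples with distribution function $F$, and any $t>0$, $\Pr[\sup|\hat F-F|>t]\le2e^{-2nt^2}$.*

**Lemma A.3** (a correlation gap bound, cf. [2]). *Let $X_i,Y_i\ge0$, with each $X_i$ stochastically dominated by $Y_i$. If the $Y_i$ are independent and integrable, then $\mathbf E\|X\|_p\le\frac e{e-1}\mathbf E\|Y\|_p$ for all $p\in[1,\infty]$.*

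*Proof.* Let $1<p<\infty$ and $t>0$, and put $a_i=\mathbf E[1-e^{-tY_i^p}]$. Then
$$\mathbf E\big[1-e^{-t\|X\|_p^p}\big]\le\min\Big\{1,\sum_ia_i\Big\}\le\frac e{e-1}\Big(1-\prod_i(1-a_i)\Big)=\frac e{e-1}\,\mathbf E\big[1-e^{-t\|Y\|_p^p}\big].$$
Integrate against $t^{-1-1/p}\,dt$. This turns $1-e^{-tx}$ into a fixed positive multiple of $x^{1/p}$. The cases $p=1$ and $p=\infty$ follow by dominated convergence. ∎
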